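\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}_\kappa}
\newcommand{\hs}{H^2_*(\Omega)}
\newcommand{\hh}{H^{-2}_*(\Omega)}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\serie}{\sum_{m=1}^\infty}
\newcommand{\odd}{\sum_{m\ \mathrm{odd}}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title[Optimal Reinforcements of Arbitrary Shape]{Optimal Reinforcements of Arbitrary Shape for the Torsional Stability of Rectangular Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Shape optimization; worst-case optimization; gap function; partially hinged plates.}
\subjclass[2020]{49Q10; 35J40; 74K20.}

\begin{document}

\begin{abstract}
The minimaxmax problem of Berchio, Buoso, Gazzola and Zucco asks for the reinforcement of given area that minimizes the worst torsional gap of a partially hinged plate. They proved that it has a solution in four compact classes of shapes. When the reinforcement weakens the force and the forces range over the unit sphere of $L^p$, $1<p\le\infty$, we show that there is exactly one solution among \emph{all measurable sets}. Its boundary inside the plate consists of analytic arcs, and it is quantitatively stable. We determine it explicitly if $p=\infty$ and the strength of the reinforcement is at most $1+\sqrt2$, and, for each $p>1$, if its strength or its area is small. We also characterize the worst forces. When the reinforcement stiffens the plate and the forces range over the unit sphere of the dual of the energy space, we prove that horizontal bars are optimal among all measurable sets up to a relative error of the order of the width.
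\end{abstract}

\maketitle

\section{Introduction}

The deck of a bridge tolerates bending much better than twisting, and a designer with a limited amount of reinforcing material wants to place it where it best opposes torsion. In the model of Ferrero-Gazzola \cite{fergaz}, the deck is a rectangular plate with hinged short edges and free long edges. Its torsion under a given force is measured by the \emph{gap function} \cite{bbg}, the difference between the displacements of the two free edges.

Berchio-Buoso-Gazzola-Zucco \cite{bbgz} turned the designer's question into a \emph{minimaxmax problem}: maximize the gap over the position along the deck and over the force, then minimize over the reinforced region. They considered two mechanisms, in which the reinforcement either stiffens the plate or weakens the force. Their existence theorem \cite[Theorem 3.2]{bbgz} gives an optimal region among crosses, among unions of a fixed number of rectangles, among neighborhoods of networks of bounded length, and among sets with a uniform cone property. These restrictions provide compactness and were introduced to prevent homogenization. The theorem gives no information on the uniqueness or the position of the optimum.

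Antunes-Gazzola \cite{antgaz} later treated particular instances of the problem, theoretically and numerically. Falocchi \cite{fal} replaced the region by a weight multiplying the force, proved that an optimal weight exists in a weakly* compact convex class, and compared several two-valued weights numerically. Berchio-Feo-Grimaldi \cite{bfg} obtained existence in the same four classes for a related problem with obstacles.

In this paper we remove the geometric restrictions. For reinforcements that weaken the force, and for forces in $L^p$ with $1<p\le\infty$, we prove that homogenization does not occur: there is a \emph{unique} optimum among all measurable sets of given area. This holds for every width, every Poisson ratio in $]0,1[$, and every strength and area of the reinforcement. The optimum is symmetric, is attached to the free edges and is never a polygon. It is explicit in a range of parameters which, for bounded forces, includes those used in \cite{bbgz}. For reinforcements that stiffen the plate our result is asymptotic: for forces in the dual of the energy space we find the optimal value, and designs that achieve it, up to a relative error of the order of the width. We also settle the two conjectures of \cite{bbgz} on the worst forces. The first is true, while the second is true for one mechanism and false for the other.

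The main tool is that the kernel of the gap function is strictly increasing across the plate. Berchio-Falocchi \cite{berfal} proved that the Green function of the plate is positive, starting from the monotonicity of its Fourier coefficients. We borrow this strategy, but we need a different estimate, since our kernel is a difference of two Green functions and we must control its derivative. We then relax the problem, apply a minimax theorem and show that the relaxed optimum is a level set. This scheme is known in shape optimization, and we follow its use by Privat-Tr\'elat-Zuazua \cite{ptz} for the placement of sensors.

The paper is organized as follows. Section \ref{setting} introduces the problem and the kernel. Section \ref{exist} contains the results on the optimal reinforcement, Section \ref{worst} those on the worst forces, and Section \ref{bars} deals with stiffened plates. The properties of the kernel are established in Section \ref{kernel} and are used in Sections \ref{pfexist} to \ref{pfbars} to prove our statements. Section \ref{open} lists some open problems.

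\section{Variational Setting and Kernel of the Gap Function}\label{setting}

Let $\Omega=]0,\pi[\times]-\ell,\ell[$ with $\ell>0$, let $\sigma\in]0,1[$ be the Poisson ratio and let $d>0$ be the strength of the reinforcement. For a measurable set $D\subset\Omega$ we put
\[
(u,v)_D:=\int_D\big[\Delta u\Delta v+(1-\sigma)(2u_{xy}v_{xy}-u_{xx}v_{yy}-u_{yy}v_{xx})\big]\,dxdy .
\]
The space $\hs$ of the functions in $H^2(\Omega)$ that vanish on the short edges is a Hilbert space for $(u,v)_{H^2_*}:=(u,v)_\Omega$, see \cite[Lemma 4.1]{fergaz}. It embeds in $C^0(\overline\Omega)$, and its dual is denoted by $\hh$. The two energies $\mathbb E_1$ (stiffened plate) and $\mathbb E_2$ (weakened force) of \cite{bbgz} are minimized by the function $u=u_{f,D}\in\hs$ which solves, for all $v\in\hs$,
\begin{align}
(u,v)_{H^2_*}+d(u,v)_D&=\langle f,v\rangle&&\text{(for $\mathbb E_1$)},\label{E1}\\
(u,v)_{H^2_*}&=\int_\Omega\frac{fv}{1+d\chi_D}&&\text{(for $\mathbb E_2$)}.\label{E2}
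\end{align}
For $z\in[0,\pi]$ let $\Lambda_z(v):=v(z,\ell)-v(z,-\ell)$. The gap function and its worst value are
\[
\GG_{f,D}(z):=\Lambda_z(u_{f,D}),\qquad \GG^\infty_D:=\sup_{\|f\|=1}\ \max_{z\in[0,\pi]}|\GG_{f,D}(z)| ,
\]
where the norm is that of $L^p(\Omega)$ or, for $\mathbb E_1$ only, that of $\hh$. A \emph{worst force} is one that attains the supremum. Given $\kappa\in]0,2\pi\ell[$, let $\MM$ be the class of all measurable $D\subset\Omega$ with $|D|=\kappa$, where sets that differ by a null set are identified. We study the problem
\begin{equation}\label{prob}
\min\{\GG^\infty_D:\ D\in\MM\}.
\end{equation}

Let $K_{z,D}$ be the solution of \eqref{E1} with $f=\Lambda_z$, and let $K_z:=K_{z,\emptyset}$. By the symmetry of the bilinear forms,
\begin{equation}\label{repr}
\GG_{f,D}(z)=\langle f,K_{z,D}\rangle\quad\text{(for $\mathbb E_1$)},\qquad
\GG_{f,D}(z)=\int_\Omega\frac{fK_z}{1+d\chi_D}\quad\text{(for $\mathbb E_2$)}.
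\end{equation}
We call $K_z$ the \emph{kernel of the gap function}. In Section \ref{kernel} we check that
\begin{equation}\label{K}
K_z(x,y)=\frac2\pi\serie k_m(y)\sin(mz)\sin(mx),
\end{equation}
where, with $S_m=\sinh(m\ell)$ and $H_m=\cosh(m\ell)$,
\begin{equation}\label{km}
k_m(y)=\frac{[2S_m+(1-\sigma)m\ell H_m]\sinh(my)-(1-\sigma)S_m\,my\cosh(my)}{(1-\sigma)m^3[(3+\sigma)S_mH_m+(1-\sigma)m\ell]} .
\end{equation}
For $1<p\le\infty$ let $q\in[1,\infty[$ be the conjugate exponent and $\gamma:=1-(1+d)^{-q}$. For $\mathbb E_2$, the duality between $L^p$ and $L^q$ gives
\begin{equation}\label{FD}
(\GG^\infty_D)^q=\max_{z\in[0,\pi]}F_D(z),\qquad F_D(z):=\int_\Omega(1-\gamma\chi_D)|K_z|^q .
\end{equation}

\section{Existence and Uniqueness Results for the Minimaxmax Problem}\label{exist}

Throughout this section the energy is $\mathbb E_2$. The proofs are in Section \ref{pfexist}. To a probability measure $\mu$ on $[0,\pi]$ we associate the function
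\[
W_\mu(x,y):=\int_{[0,\pi]}|K_z(x,y)|^q\,d\mu(z).
\]
Our main result is the following.

\begin{theorem}\label{main}
Let $1<p\le\infty$. For all $\ell>0$, $\sigma\in]0,1[$, $d>0$ and $\kappa\in]0,2\pi\ell[$, problem \eqref{prob} for $\mathbb E_2$ has exactly one solution $D^*$. Moreover:
\begin{itemize}
\item[(i)] A set $D\in\MM$ equals $D^*$ if and only if $D=\{W_\mu>t\}$ for some $t>0$ and some probability measure $\mu$ supported on the maximum points of $F_D$.
\item[(ii)] $D^*=\{(x,y)\in\Omega:\ |y|>h(x)\}$ for a Lipschitz function $h:[0,\pi]\to]0,\ell]$ such that $h(\pi-x)=h(x)$, $h=\ell$ near $0$ and $\pi$, and $h$ is real analytic on $\{h<\ell\}$.
\item[(iii)] There is $c=c(\ell,\sigma,d,\kappa,p)>0$ such that
\[
\GG^\infty_D\ge\GG^\infty_{D^*}+c\,|D\triangle D^*|^2\qquad\forall D\in\MM .
\]
\end{itemize}
\end{theorem}

By (iii), every minimizing sequence converges to $D^*$ in $L^1$, so fine mixtures bring no advantage. By (ii), the optimum avoids the midline and the hinged edges. On each component of $\{h<\ell\}$ the function $h$ is analytic and tends to $\ell$ at both ends, so it is affine on no subinterval. Hence the crosses and the unions of rectangles of \cite{bbgz} are never optimal in $\MM$. Since $D^*$ has finite perimeter, it is also the only solution of the problem with a perimeter bound proposed in \cite[Section 12]{bbgz}, provided that the bound is large enough.

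The measure $\mu$ records the positions along the deck where the worst gap occurs. The natural candidate is the Dirac mass at midspan. It leads to the explicit set
\[
D_\kappa:=\{(x,y)\in\Omega:\ |K_{\pi/2}(x,y)|>t_\kappa\},
\]
where $t_\kappa>0$ is determined by $|D_\kappa|=\kappa$. We put $\overline K:=K_{\pi/2}(\frac\pi2,\ell)$.

\begin{theorem}\label{explicit}
Assume one of the following conditions:
\begin{itemize}
\item[(a)] $p=\infty$ and $d\le1+\sqrt2$, with $\ell$, $\sigma$ and $\kappa$ arbitrary;
\item[(b)] $1<p\le\infty$ and $\min\{1,d\}\sqrt\kappa\le\varepsilon_0$, for a suitable $\varepsilon_0=\varepsilon_0(\ell,\sigma,p)>0$.
\end{itemize}
Then $D^*=D_\kappa$, the only maximum point of $F_{D^*}$ is $\pi/2$, and
\[
\min_{D\in\MM}\GG^\infty_D=\Big\|\frac{K_{\pi/2}}{1+d\chi_{D_\kappa}}\Big\|_{L^q}.
\]
On the other hand, if $(1+d)t_\kappa>\overline K$, then $D^*\ne D_\kappa$ for all $p>1$ close enough to $1$.
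\end{theorem}

Condition (a) covers the value $d=2$ used in the experiments of \cite{bbgz}. The inequality $(1+d)t_\kappa>\overline K$ holds if $\kappa$ is small or $d$ is large. Thus the measure in Theorem \ref{main} cannot always be taken at midspan.

We will see that $D_\kappa$ consists of two caps, centered at the midpoints of the free edges, whose curved sides meet these edges transversally. It therefore has the inner $\varepsilon$-cone property for small $\varepsilon$. For such $\varepsilon$, and under (a) or (b), it is the unique optimal Lipschitz truss in the sense of \cite[Definition 3.1]{bbgz}.

The endpoint $p=1$ has an explicit solution, which need not be unique.

\begin{proposition}\label{pone}
Let $p=1$, let $M:=\max_{z\in[0,\pi]}|K_z|$, and define $t_1$ by $|\{M>t_1\}|=\kappa$. The minimum in \eqref{prob} for $\mathbb E_2$ equals $t_*:=\max\{t_1,\overline K/(1+d)\}$. The minimizers are exactly the sets of $\MM$ that contain $\{M>t_*\}$.
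\end{proposition}

\section{Worst Cases on Free and Reinforced Plates}\label{worst}

Worst forces exist for $p>1$ by \cite[Theorem 3.1]{bbgz}. In Section \ref{pfworst} we identify them.

\begin{theorem}\label{forces}
Consider $\mathbb E_2$ and any measurable $D\subset\Omega$.
\begin{itemize}
\item[(i)] If $p=\infty$, the worst forces are exactly $\pm\sgn y$.
\item[(ii)] If $1<p<\infty$, they are exactly the multiples of unit norm of
\[
\Big(\frac{|K_z|}{1+d\chi_D}\Big)^{q-1}\sgn y ,
\]
where $z$ is a maximum point of $F_D$. If $D=\emptyset$, the only such point is $\pi/2$.
\item[(iii)] If $p=1$, there is no worst force.
\end{itemize}
For $D=\emptyset$ and forces in $\hh$, the worst forces are exactly $\pm\Lambda_{\pi/2}/\|\Lambda_{\pi/2}\|_{H^{-2}_*}$.
\end{theorem}

The last statement is Conjecture 12.1 of \cite{bbgz}, and (i) is Conjecture 12.2 for $\mathbb E_2$. Note that the even and odd parts of $f\in\hh$ are orthogonal, so that $\|f\|^2=\|f^e\|^2+\|f^o\|^2$. The non-uniqueness asserted in the second part of \cite[Theorem 4.1]{bbgz} relies on the formula $\|f\|=\max\{\|f^e\|,\|f^o\|\}$ and does not hold for this norm.

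For $\mathbb E_1$, Conjecture 12.2 is false.

\begin{proposition}\label{counter}
Consider $\mathbb E_1$ with $p=\infty$ and $D=]0,\pi[\times]0,\ell[$. For all $\ell$, $\sigma$ and $d$, the functions $\pm\sgn y$ are not worst forces.
\end{proposition}

\section{Stiffening a Narrow Plate with Horizontal Bars}\label{bars}

We now consider $\mathbb E_1$ with forces in $\hh$, so that $\GG^\infty_D=\max_z\|K_{z,D}\|_{H^2_*}$ by \eqref{repr}. The kernel depends on $D$, and we do not know whether \eqref{prob} has a solution. However, in Section \ref{pfbars} we show that on a narrow plate no design can do appreciably better than the simplest one.

\begin{theorem}\label{narrow}
Consider $\mathbb E_1$ with forces in $\hh$. Let $0<\ell\le1$ and $\kappa=2\pi\ell\vartheta$ with $0<\vartheta<1$, and put
\[
\Gamma:=\frac1{1+d\vartheta}\sqrt{\frac{\pi\ell}{4(1-\sigma)}}\, .
\]
There is a constant $C=C(\sigma,d)$ such that
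\begin{align*}
\GG^\infty_D&\ge(1-C\ell)\,\Gamma\qquad\text{for every }D\in\MM,\\
\GG^\infty_D&\le(1+C\ell)\,\Gamma\qquad\text{for every }D\in\MM\text{ of the form }]0,\pi[\times E .
\end{align*}
\end{theorem}

Hence the infimum in \eqref{prob} is $(1+O(\ell))\Gamma$. To this accuracy it is achieved by any family of horizontal bars of total area $\kappa$, wherever they are placed.

\section{Monotonicity Properties of the Kernel}\label{kernel}

In Sections \ref{kernel} to \ref{pfworst}, $c$ and $C$ are positive constants that depend only on $\ell$, $\sigma$ and $p$, unless otherwise stated.

Every $v\in\hs$ has an expansion $v=\sum_mv_m(y)\sin(mx)$ that converges in $\hs$, see the proof of \cite[Lemma 3.2]{berfal}. For a bounded function $a=a(y)$ put
\[
b_m^a(\phi,\psi):=\int_{-\ell}^\ell a\big[\phi''\psi''+m^4\phi\psi-\sigma m^2(\phi\psi''+\phi''\psi)+2(1-\sigma)m^2\phi'\psi'\big]dy .
\]
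If $D=]0,\pi[\times E$ and $a=1+d\chi_E$, the left-hand side of \eqref{E1} equals $\frac\pi2\sum_mb^a_m(u_m,v_m)$. Therefore $K_{z,D}$ is given by \eqref{K} with $k_m$ replaced by the solution $k_m^a$ of
\begin{equation}\label{mode}
b_m^a(k^a_m,\phi)=\phi(\ell)-\phi(-\ell)\qquad\forall\phi\in H^2(-\ell,\ell).
\end{equation}
For $a\equiv1$ the solution is odd, and \eqref{mode} reads
\[
k''''-2m^2k''+m^4k=0,\qquad (k''-\sigma m^2k)(\ell)=0,\qquad \big((2-\sigma)m^2k'-k'''\big)(\ell)=1 .
\]
Substitution shows that \eqref{km} solves this problem.

\begin{lemma}\label{coeff}
The functions $\omega_m:=m^2k_m'$ satisfy
\[
0<\omega_{m+1}(y)<\omega_m(y)<\frac1{2(1-\sigma)}\qquad\forall m\ge1,\ \forall y\in[-\ell,\ell].
\]
\end{lemma}

\begin{proof}
Put $\alpha=\frac{\ell+y}{2\ell}$ and $\beta=1-\alpha$. Differentiating \eqref{km} and using the addition formulas, we find $(1-\sigma)\omega_m(y)=A(2m\ell)/B(2m\ell)$, where
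\begin{align*}
A(\tau)&=(1+\sigma)[\sinh(\alpha\tau)+\sinh(\beta\tau)]+(1-\sigma)\tau[\beta\cosh(\alpha\tau)+\alpha\cosh(\beta\tau)],\\
B(\tau)&=(3+\sigma)\sinh\tau+(1-\sigma)\tau .
\end{align*}
Both functions are odd, and positive for $\tau>0$. For odd $j$, let $A_j$ and $B_j$ be their coefficients of $\tau^j/j!$. Then $B_1=4$, $B_j=3+\sigma$ for $j\ge3$, and
\[
A_j=2\sigma(\alpha^j+\beta^j)+(1-\sigma)[e_j(\alpha)+e_j(\beta)],\qquad e_j(\alpha):=\alpha^j+j(1-\alpha)\alpha^{j-1}.
\]
Since $e_j(\alpha)-e_{j+1}(\alpha)=j(1-\alpha)^2\alpha^{j-1}\ge0$, the sequence $A_j$ is nonincreasing. Moreover, $A_1=2$ and $e_3(\alpha)+e_3(\beta)=(\alpha+\beta)^3=1$, so that
\[
\frac{A_1}{B_1}=\frac12>\frac{1+\sigma}{3+\sigma}\ge\frac{A_3}{B_3}\ge\frac{A_5}{B_5}\ge\cdots .
\]
As in the monotonicity criterion of Biernacki-Krzy\.z \cite{bk}, we infer that
\[
A'B-AB'=\sum_{i<j}(j-i)(A_jB_i-A_iB_j)\frac{\tau^{i+j-1}}{i!\,j!}<0\qquad(\tau>0).
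\]
Hence $A/B$ decreases strictly from its limit $1/2$ at $\tau=0$.
\end{proof}

Lemma \ref{coeff} and \eqref{km} give
\begin{equation}\label{decay}
|k_m'(y)|\le Cm^{-2},\qquad|k_m(y)|\le k_m(\ell)\le Cm^{-3}.
\end{equation}
So $(z,x,y)\mapsto K_z(x,y)$ is of class $C^1$ on $[0,\pi]\times\overline\Omega$. It is odd in $y$, it vanishes if $x$ or $z$ belongs to $\{0,\pi\}$, and $K_{\pi-z}(\pi-x,y)=K_z(x,y)$. We write
\begin{equation}\label{P}
K_z(x,y)=P(x-z,y)-P(x+z,y),\qquad P(s,y):=\frac1\pi\serie k_m(y)\cos(ms).
\end{equation}
We will use the Fej\'er-Jackson inequality \cite{jackson}:
\begin{equation}\label{FJ}
\sum_{m=1}^n\frac{\sin(ms)}m>0\qquad\forall n\ge1,\ \forall s\in]0,\pi[ .
\end{equation}

\begin{lemma}\label{mono}
There is $c_0>0$ such that, for all $s,x,z\in[0,\pi]$ and $y\in[0,\ell]$,
\begin{gather*}
-P_s(s,y)\ge c_0\,y\sin s,\\
\partial_yK_z(x,y)\ge2c_0\sin x\sin z,\qquad K_z(x,y)\ge2c_0\,y\sin x\sin z .
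\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{FJ}, the sums $C_n(s)=\sum_{m\le n}m^{-2}\cos(ms)$ and their limit $C_\infty$ are nonincreasing on $[0,\pi]$. Summation by parts gives
\[
\pi P_y(s,y)=\sum_{n=1}^\infty[\omega_n(y)-\omega_{n+1}(y)]C_n(s)+\Big(\lim_{n\to\infty}\omega_n(y)\Big)C_\infty(s).
\]
All the coefficients are nonnegative by Lemma \ref{coeff}, and $c_0:=\frac1\pi\min_y(\omega_1-\omega_2)>0$. Therefore $s\mapsto P_y(s,y)-c_0\cos s$ is nonincreasing on $[0,\pi]$. Integrating from $0$ to $y$, we see that the same holds for $P(s,y)-c_0y\cos s$, which is the first inequality.

The function $P_y-c_0\cos s$ is even and $2\pi$-periodic in $s$, and
\[
|x-z|\le\min\{x+z,2\pi-x-z\}\le\pi .
\]
By \eqref{P} we get $\partial_yK_z\ge c_0[\cos(x-z)-\cos(x+z)]$, which is the second inequality. The third follows by integration.
\end{proof}

In particular, for $0<z<\pi$ the kernel has the sign of $y$ in $\Omega$, and its level sets are null. By \eqref{P} we also have
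\begin{equation}\label{Kbar}
|K_z(x,y)|\le K_z(x,\ell)\le P(0,\ell)-P(\pi,\ell)=\overline K .
\end{equation}

\begin{lemma}\label{free}
Let $1\le q<\infty$. Then $F_\emptyset(\frac\pi2)-F_\emptyset(z)\ge c(z-\frac\pi2)^2$ for all $z\in[0,\pi]$.
\end{lemma}

\begin{proof}
Since $F_\emptyset(\pi-z)=F_\emptyset(z)$, it suffices to show that $F_\emptyset'\ge0$ on $[0,\frac\pi2]$ and $F_\emptyset'(z)\ge c(\frac\pi2-z)$ on $[\frac\pi4,\frac\pi2]$. We omit the variable $y$ in $P$. If $q=1$, then \eqref{P} and Lemma \ref{mono} give
\[
F_\emptyset'(z)=4\int_0^\ell[P(z)-P(\pi-z)]\,dy\ge4c_0\ell^2\cos z .
\]
Let $q>1$ and $\psi(r)=|r|^{q-1}\sgn r$. By periodicity,
\[
F_\emptyset(z)=\int_0^\ell\!\int_{-\pi}^\pi|P(s+2z)-P(s)|^q\,dsdy .
\]
We differentiate in $z$, translate $s$ by $2z$, and pair $s$ with $-s$. This gives
\[
F_\emptyset'(z)=2q\int_0^\ell\!\int_0^\pi|P_s(s)|\,[\psi(X)-\psi(Y)]\,dsdy,
\]
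with $X=P(s)-P(s+2z)$ and $Y=P(s)-P(s-2z)$. For $z\in[0,\frac\pi2]$ we have
\[
X-Y=K_{2z}(s,y)\ge2c_0\,y\sin s\sin(2z),
\]
so the integrand is nonnegative. If in addition $z\ge\frac\pi4$, $s\le\frac\pi8$ and $y\ge\frac\ell2$, then $Y\ge P(\frac\pi8)-P(\frac{3\pi}8)\ge c$. There $X$ and $Y$ lie in a fixed compact subset of $]0,\infty[$, and so $\psi(X)-\psi(Y)\ge c(X-Y)$. Integration over this region yields $F_\emptyset'(z)\ge c\sin(2z)$.
\end{proof}

\section{Proofs of the Existence and Uniqueness Results}\label{pfexist}

\begin{proof}[Proof of Theorem \ref{main}]
In this proof the constants may also depend on $d$ and $\kappa$.

\emph{Step 1: a saddle point.} Let $\Theta$ be the set of $\theta\in L^\infty(\Omega)$ with $0\le\theta\le1$ and $\int_\Omega\theta=\kappa$. Let $\mathcal P$ be the set of probability measures on $[0,\pi]$. Both sets are convex and weakly* compact. Define $F_\theta$ as in \eqref{FD}, with $\theta$ in place of $\chi_D$, and put
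\[
L(\theta,\nu):=\int F_\theta\,d\nu=\int_\Omega(1-\gamma\theta)W_\nu .
\]
This function is affine and continuous in each variable. For such a function on a product of compact convex sets, the minimax theorem \cite{sion} provides a saddle point $(\theta^*,\mu)$:
\begin{equation}\label{saddle}
L(\theta^*,\nu)\le L(\theta^*,\mu)\le L(\theta,\mu)\qquad\forall\theta\in\Theta,\ \forall\nu\in\mathcal P .
\end{equation}
By the first inequality, $\mu$ is supported on the maximum points of $F_{\theta^*}$. Since $F_{\theta^*}$ is continuous, vanishes at $0$ and $\pi$ and is positive in between, the support of $\mu$ is a compact subset of $]0,\pi[$.

\emph{Step 2: the optimum is a set.} The function $W:=W_\mu$ is even in $y$ and vanishes where $y\sin x=0$. It is of class $C^1$ on $[0,\pi]\times[0,\ell]$, where Lemma \ref{mono} gives
\begin{equation}\label{Wy}
W_y=q\int K_z^{q-1}\partial_yK_z\,d\mu(z)\ge c\,y^{q-1}\sin^qx .
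\end{equation}
Hence its level sets are null, and there is $t>0$ such that $D^*:=\{W>t\}$ has area $\kappa$. For $\theta\in\Theta$ we have $\int_\Omega(\chi_{D^*}-\theta)=0$, so that
\begin{equation}\label{bath}
L(\theta,\mu)-L(\chi_{D^*},\mu)=\gamma\int_\Omega(\chi_{D^*}-\theta)(W-t)=\gamma\int_\Omega|\chi_{D^*}-\theta|\,|W-t| .
\end{equation}
The second inequality in \eqref{saddle} now forces $\theta^*=\chi_{D^*}$. Thus $\mu$ is supported on the maximum points of $F_{D^*}$. Since $\max F_\theta\ge L(\theta,\mu)$, we obtain
\begin{equation}\label{calib}
\max F_\theta\ge\max F_{D^*}+\gamma\int_\Omega|\chi_{D^*}-\theta|\,|W-t|\qquad\forall\theta\in\Theta .
\end{equation}
Taking $\theta=\chi_D$ proves that $D^*$ is the unique solution of \eqref{prob}. The derivation of \eqref{calib} from \eqref{bath} applies to every pair of a set and a measure as in (i), so (i) is also proved.

\emph{Step 3: regularity.} The compact set $Q=\{(x,y)\in[0,\pi]\times[0,\ell]:W\ge t/2\}$ does not meet $\{y\sin x=0\}$. Hence $W_y\ge c$ on $Q$. Put
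\[
h(x):=\max\{y\in[0,\ell]:\ W(x,y)\le t\}.
\]
Then $D^*=\{|y|>h(x)\}$, and $h$ is positive and equal to $\ell$ near $0$ and $\pi$. It is continuous because $W$ is continuous and strictly increasing in $y>0$. On $\{h<\ell\}$ the implicit function theorem gives $|h'|=|W_x/W_y|\le C$, so $h$ is Lipschitz on $[0,\pi]$. The reflection of $D^*$ in the line $x=\pi/2$ is also optimal, so $h(\pi-x)=h(x)$ by uniqueness.

For complex $y$ with $|y|\le\ell$, formula \eqref{km} gives $|k_m(y)|\le Ce^{-m(\ell-|\operatorname{Re}y|)}$. Thus every point of $]0,\pi[\times]0,\ell[$ has a complex neighborhood on which \eqref{K} converges uniformly, also with respect to $z$. By Lemma \ref{mono} we may shrink this neighborhood so that $\operatorname{Re}K_z>0$ on it for all $z$ in the support of $\mu$. Then $\int K_z^q\,d\mu$ is holomorphic there. So $W$ is real analytic in $]0,\pi[\times]0,\ell[$, and $h$ is real analytic on $\{h<\ell\}$.

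\emph{Step 4: stability.} Since $W_y\ge c$ on $Q$, Fubini's theorem gives
\[
|\{|W-t|<\eta\}|\le C\eta
\]
for $\eta\le t/2$, and hence, with a larger $C$, for all $\eta>0$. It follows that $\int_N|W-t|\ge\eta(|N|-C\eta)$ for every measurable $N\subset\Omega$. We take $N=D\triangle D^*$ and $\eta=|N|/(2C)$. Then \eqref{calib} yields
\[
(\GG^\infty_D)^q-(\GG^\infty_{D^*})^q\ge\frac\gamma{4C}|D\triangle D^*|^2 .
\]
As $\GG^\infty_D\le\GG^\infty_\emptyset$, the mean value theorem gives (iii).
\end{proof}

For $p=\infty$, inequality \eqref{calib} also applies to the problem of \cite{fal}. There the force is multiplied by a weight $\rho$ with mean $1$ and $0<\rho_-\le\rho\le\rho_+$, where $\rho_-<1<\rho_+$. Writing $\rho=\rho_+(1-\gamma\theta)$ with $1+d=\rho_+/\rho_-$, we see that the optimal weight is unique and takes only the values $\rho_\pm$.

\begin{proof}[Proof of Proposition \ref{pone}]
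The function $M$ is continuous, and $\max M=\overline K$ by \eqref{Kbar}. By Lemma \ref{mono} it is strictly increasing in $|y|$ for $0<x<\pi$. Hence $\lambda\mapsto|\{M>\lambda\}|$ is continuous and strictly decreasing on $[0,\overline K]$, and $t_1$ is well defined. From \eqref{repr} we get
\[
\GG^\infty_D=\sup_z\Big\|\frac{K_z}{1+d\chi_D}\Big\|_{L^\infty}=\Big\|\frac M{1+d\chi_D}\Big\|_{L^\infty}\ge\frac{\overline K}{1+d}.
\]
For $\lambda\ge\overline K/(1+d)$, we have $\GG_D^\infty\le\lambda$ if and only if $D\supset\{M>\lambda\}$. The class $\MM$ contains such a set if and only if $\lambda\ge t_1$.
\end{proof}

For Theorem \ref{explicit} we need to bound the Gibbs oscillations of the sums
\[
\Sigma_n(s):=\sum_{j=1}^n\frac{\sin((2j-1)s)}{2j-1}.
\]

\begin{lemma}\label{gibbs}
If $0\le s\le s'\le\frac\pi2$, then $0\le\Sigma_n(s)\le\sqrt2\,\Sigma_n(s')\le C$ for all $n\ge1$.
\end{lemma}

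\begin{proof}
The case $n=1$ is clear, so let $n\ge2$. We have $\Sigma_n'(s)=\sin(2ns)/(2\sin s)$. On the intervals $[\frac{(i-1)\pi}{2n},\frac{i\pi}{2n}]$, $i=1,\dots,n$, the function $\Sigma_n$ alternately increases and decreases by the amounts
\[
V_i=\frac1{4n}\int_{(i-1)\pi}^{i\pi}\frac{|\sin\tau|}{\sin(\tau/(2n))}\,d\tau,\qquad C\ge V_1>V_2>\dots>V_n .
\]
Therefore $\Sigma_n$ increases from $0$ to $V_1$ on $[0,\frac\pi{2n}]$, and $V_1-V_2\le\Sigma_n\le V_1$ on $[\frac\pi{2n},\frac\pi2]$. Since $r\cot r$ is decreasing on $]0,\pi[$, the quotient $\sin(\tau/4)/\sin(\tau/(2n))$ is nonincreasing on $]0,2\pi]$. Comparing it with its value at $\tau=\pi$, we see that $V_2/V_1$ is largest for $n=2$. As $\Sigma_2(\frac\pi4)=\frac{2\sqrt2}3$ and $\Sigma_2(\frac\pi2)=\frac23$, we conclude that $V_1\le\sqrt2(V_1-V_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{explicit}]
For fixed $y\in]0,\ell]$ put
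\[
R(s):=K_{\pi/2}(\tfrac\pi2+s,y)=\frac2\pi\odd k_m(y)\cos(ms),\qquad\varrho:=-R' .
\]
Since $R(s)=P(s,y)-P(\pi-s,y)$, Lemma \ref{mono} gives $\varrho(s)=\varrho(\pi-s)>0$ for $0<s<\pi$. Hence the section of $D_\kappa$ at height $\pm y$ is $\{|x-\frac\pi2|<r(y)\}$, where $0\le r(y)<\frac\pi2$ and $r(y)=0$ for small $y$. This also proves the description of $D_\kappa$ given in Section \ref{exist}.

The function $F_{D_\kappa}$ is symmetric about $\pi/2$. By Theorem \ref{main}(i), applied with the Dirac mass at $\pi/2$, the first part of the theorem follows if we show that
\begin{equation}\label{goal}
F_{D_\kappa}(\tfrac\pi2+\zeta)<F_{D_\kappa}(\tfrac\pi2)\qquad\forall\zeta\in]0,\tfrac\pi2].
\end{equation}

\emph{Case (a).} Here $q=1$ and $\gamma=d/(1+d)\le1/\sqrt2$. By Lemma \ref{coeff} and \eqref{decay}, the sequence $m^2k_m(y)=\int_0^y\omega_m$ decreases to $0$. Summation by parts shows that $\varrho$ is a series in the $\Sigma_n$ with nonnegative coefficients. By Lemma \ref{gibbs},
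\begin{equation}\label{rho}
\varrho(s)\le\sqrt2\,\varrho(s')\qquad\text{if }s,s'\in[0,\pi]\text{ and }|s'-\tfrac\pi2|\le|s-\tfrac\pi2| .
\end{equation}
For $0\le r\le\frac\pi2$, termwise integration of \eqref{K} gives
\[
J_r(\zeta):=\int_{\pi/2-r}^{\pi/2+r}K_{\pi/2+\zeta}(x,y)\,dx=\int_{\zeta-r}^{\zeta+r}R(s)\,ds .
\]
Hence $J_r'(\zeta)=-\int_{I_r}\varrho$, where $I_r:=[|\zeta-r|,\zeta+r]\subset[0,\pi]$. The interval $I:=I_{\pi/2}$ is centered at $\pi/2$ and has length $2\zeta\ge|I_r|$. Thus $|I_r\setminus I|\le|I\setminus I_r|$, and \eqref{rho} yields
\[
\int_{I_r}\varrho\le\int_{I_r\cap I}\varrho+\sqrt2\int_{I\setminus I_r}\varrho\le\sqrt2\int_I\varrho .
\]
It follows that $J_{\pi/2}'-\gamma J_{r(y)}'\le0$ on $]0,\frac\pi2]$, with strict inequality if $r(y)=0$. Since
\[
F_{D_\kappa}(\tfrac\pi2+\zeta)=2\int_0^\ell\big[J_{\pi/2}(\zeta)-\gamma J_{r(y)}(\zeta)\big]\,dy,
\]
we obtain \eqref{goal}.

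\emph{Case (b).} Let $\widetilde K:=\frac12(K_{\pi/2+\zeta}+K_{\pi/2-\zeta})$. By \eqref{K}, \eqref{decay} and Parseval's identity,
\[
\|K_{\pi/2}-\widetilde K\|_{L^2}^2\le C\serie m^{-6}(1-\cos(m\zeta))^2\le C\zeta^4 .
\]
The symmetry of $D_\kappa$ and the convexity of $|\cdot|^q$ give $\int_{D_\kappa}|K_{\pi/2+\zeta}|^q\ge\int_{D_\kappa}|\widetilde K|^q$. Using \eqref{Kbar} we deduce that
\[
\int_{D_\kappa}\big(|K_{\pi/2}|^q-|K_{\pi/2+\zeta}|^q\big)\le C\int_{D_\kappa}|K_{\pi/2}-\widetilde K|\le C\sqrt\kappa\,\zeta^2 .
\]
By Lemma \ref{free}, then,
\[
F_{D_\kappa}(\tfrac\pi2)-F_{D_\kappa}(\tfrac\pi2+\zeta)\ge(c-C\gamma\sqrt\kappa)\zeta^2 .
\]
Since $\gamma\le q\min\{1,d\}$, this proves \eqref{goal} if $\varepsilon_0$ is small.

\emph{The last statement.} As $M\ge|K_{\pi/2}|$, we have $t_1\ge t_\kappa>\overline K/(1+d)$. By Proposition \ref{pone}, the only optimum for $p=1$ is $D_1:=\{M>t_1\}$. We claim that $D_1\ne D_\kappa$.

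Otherwise, by continuity, $M=t_1$ on the arc $\{K_{\pi/2}=t_\kappa\}\cap\Omega$. On the line $x=\frac\pi2$ we have $K_z(\frac\pi2,y)=K_{\pi/2}(z,y)$, so $M=K_{\pi/2}$ there for $y>0$. The arc crosses this line, whence $t_1=t_\kappa$. However, for $0<s<\frac\pi2$ and $y>0$,
\[
\partial_zK_z(\tfrac\pi2+s,y)\Big|_{z=\pi/2}=\frac1\pi\sum_{j=1}^\infty(2j)^2k_{2j}(y)\,\frac{\sin(2js)}j>0,
\]
by summation by parts and \eqref{FJ}. So $M>K_{\pi/2}$ at the points of the arc with $x>\frac\pi2$, whence $t_1>t_\kappa$. This contradiction proves the claim.

Thus $\GG^\infty_{D_1}<\GG^\infty_{D_\kappa}$ for $p=1$. For fixed $D$, the number $\GG^\infty_D$ tends to its value for $p=1$ as $p\to1$, because $\|g\|_{L^q}\to\|g\|_{L^\infty}$ and $\|g\|_{L^q}\le|\Omega|^{1/q}\|g\|_{L^\infty}$ for bounded $g$. Hence the strict inequality persists for $p$ close to $1$.
\end{proof}

\section{Proofs of the Results on the Worst Forces}\label{pfworst}

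\begin{proof}[Proof of Theorem \ref{forces}]
Let $p>1$. By \eqref{repr} and \eqref{FD}, a force of unit norm is worst if and only if it gives equality in H\"older's inequality against $K_z/(1+d\chi_D)$, for some maximum point $z$ of $F_D$. Such a point lies in $]0,\pi[$, so $K_z$ has the sign of $y$. This and Lemma \ref{free} prove (i) and (ii).

If $p=1$, a worst force would vanish outside the set where $|K_z|\in\{\GG_D^\infty,(1+d)\GG^\infty_D\}$, for some $z\in]0,\pi[$. This set is null, which proves (iii).

Finally, we have
\begin{equation}\label{normK}
\|K_z\|_{H^2_*}^2=\Lambda_z(K_z)=2[P(0,\ell)-P(2z,\ell)] .
\end{equation}
By Lemma \ref{mono}, the only maximum point of this function is $z=\pi/2$. The last statement then follows from \eqref{repr} and the equality case of the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Suppose that $\sgn y$ is a worst force. By \eqref{repr}, there is $z\in]0,\pi[$ such that $|\int_\Omega K_{z,D}\sgn y|=\|K_{z,D}\|_{L^1}$. By continuity $K_{z,D}(x,0)=0$ for all $x$. Hence the solution $k$ of \eqref{mode}, with $m=1$ and $a=1+d\chi_{]0,\ell[}$, satisfies $k(0)=0$.

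Let $b$ be the form $b_1^1$ with the integral restricted to $]0,\ell[$. On this interval put
\[
w_\pm(y):=(1+d)k(y)\mp k(-y),
\]
so that $w_\pm(0)=0$. Odd test functions in \eqref{mode} give $b(w_+,\phi)=2\phi(\ell)$ whenever $\phi(0)=0$. The function $2k_1$ satisfies the same identity, so $w_+=2k_1$. By Lemma \ref{coeff}, $(2+d)k'(0)=2k_1'(0)>0$, and therefore $w_-'(0)=dk'(0)\ne0$.

Even test functions give $b(w_-,\phi)=0$ whenever $\phi'(0)=0$. It follows that
\[
w_-=\lambda_1\sinh y+\lambda_2\,y\cosh y+\lambda_3\,y\sinh y,
\]
with $w_-'''=(2-\sigma)w_-'$ at $0$ and at $\ell$, and $w_-''=\sigma w_-$ at $\ell$. The condition at $0$ is $(1-\sigma)\lambda_1=(1+\sigma)\lambda_2$. With $\eta=(1-\sigma)\ell$, the conditions at $\ell$ become
\begin{align*}
[(3+\sigma)S_1+\eta H_1]\lambda_2+[2H_1+\eta S_1]\lambda_3&=0,\\
-\eta S_1\lambda_2+[(1+\sigma)S_1-\eta H_1]\lambda_3&=0 .
\end{align*}
The determinant is $(3+\sigma)(1+\sigma)\sinh^2\ell-(1-\sigma)^2\ell^2>0$. So $w_-\equiv0$, a contradiction.
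\end{proof}

\section{Proof of Theorem \ref{narrow}}\label{pfbars}

In this section all the constants, including those implied by $O(\cdot)$, depend only on $\sigma$ and $d$. We put $\bar a:=1+d\vartheta$.

\emph{The lower bound.} Let $D\in\MM$. Define $g$ on $[0,\pi]$ by $g(0)=0$ and
\[
g'(x)=\max\big\{-1,\min\{1,(\tfrac\pi2-x)/\ell\}\big\}.
\]
Then $v(x,y):=yg(x)$ belongs to $\hs$, and $\Lambda_{\pi/2}(v)=\ell(\pi-\ell)$. Since $v_{yy}=0$, $|v_{xy}|\le1$ and $\int_\Omega v_{xx}^2=\frac43\ell^2$, we have
\[
(v,v)_{H^2_*}+d(v,v)_D\le4\pi(1-\sigma)\bar a\ell+\tfrac43(1+d)\ell^2 .
\]
The Cauchy-Schwarz inequality for the scalar product in \eqref{E1} gives
\[
\Lambda_{\pi/2}(K_{\pi/2,D})\ge\frac{\Lambda_{\pi/2}(v)^2}{(v,v)_{H^2_*}+d(v,v)_D}\ge(1-C\ell)\,\bar a\,\Gamma^2 .
\]
On the other hand, by \eqref{normK} and Lemma \ref{coeff},
\[
\|K_{\pi/2}\|_{H^2_*}^2=\frac4\pi\odd k_m(\ell)\le\frac{2\ell}{\pi(1-\sigma)}\odd\frac1{m^2}=(\bar a\,\Gamma)^2 .
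\]
Therefore $\Lambda_{\pi/2}(K_{\pi/2,D})=(K_{\pi/2},K_{\pi/2,D})_{H^2_*}\le\bar a\,\Gamma\,\GG^\infty_D$, and the lower bound follows.

\emph{The upper bound.} Let $D=]0,\pi[\times E$, so that $a=1+d\chi_E$ has mean $\bar a$. Fix $m$, let $k=k_m^a$ solve \eqref{mode}, and put $|\phi|_m^2:=b_m^1(\phi,\phi)$. All the integrals below are over $]-\ell,\ell[$. We have
\[
b_m^a(\phi,\phi)\ge|\phi|_m^2\ge(1-\sigma)\int\big(\phi''^2+2m^2\phi'^2+m^4\phi^2\big).
\]
In particular $|k|_m^2\le\int k'\le C\sqrt\ell\,|k|_m/m$, that is,
\begin{equation}\label{high}
|k|_m^2\le C\ell/m^2 .
\end{equation}

We compare $k$ with the rigid rotation $v(y):=y/(2(1-\sigma)\bar am^2)$. For a weight $\rho$ with $|\rho|\le1+d$,
\[
b_m^\rho(v,\phi)=\frac1{\bar a}\int\rho\phi'+\frac1{2(1-\sigma)\bar a}\int\rho\,y\,(m^2\phi-\sigma\phi''),
\]
and the last term is $O(\ell^{3/2}|\phi|_m)$. If $\rho$ has mean zero, then the first term is also $O(\ell^{3/2}|\phi|_m)$, by the Poincar\'e-Wirtinger inequality applied to $\phi'$. Hence
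\begin{equation}\label{resid}
b_m^{\bar a}(v,\phi)=\int\phi'+O(\ell^{3/2}|\phi|_m),\qquad b_m^{a-\bar a}(v,\phi)=O(\ell^{3/2}|\phi|_m).
\end{equation}
By \eqref{mode} and \eqref{resid}, the difference $w:=k-v$ satisfies $b_m^a(w,\phi)=O(\ell^{3/2}|\phi|_m)$. Taking $\phi=w$ we get $|w|_m\le C\ell^{3/2}$. Moreover,
\[
b_m^a(w,v)=\int v'-b_m^a(v,v)=-m^4\int av^2=O(\ell^3).
\]
Using \eqref{resid} again, we find $\bar a\,b_m^1(w,v)=b_m^a(w,v)-b_m^{a-\bar a}(v,w)=O(\ell^3)$. Thus $|k|_m^2=|v|_m^2+O(\ell^3)$. Computing $|v|_m^2$ and recalling \eqref{high}, we obtain
\[
|k_m^a|_m^2\le\frac\ell{(1-\sigma)\bar a^2m^2}+C\min\Big\{\ell^3,\frac\ell{m^2}\Big\}.
\]
The sum over $m$ of the last term is $O(\ell^2)$, and $\sum_mm^{-2}\sin^2(mz)=z(\pi-z)/2$. Hence, for all $z\in[0,\pi]$,
\[
\|K_{z,D}\|_{H^2_*}^2=\frac2\pi\serie|k_m^a|_m^2\sin^2(mz)\le\frac{\ell z(\pi-z)}{\pi(1-\sigma)\bar a^2}+C\ell^2\le(1+C\ell)\,\Gamma^2 .
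\]
This completes the proof.\qed

\section{Conclusions, Perspectives and Open Problems}\label{open}

For reinforcements that weaken an $L^p$ force with $p>1$, the minimaxmax problem needs no geometric constraint: the area alone selects one regular design, attached to the free edges. For reinforcements that stiffen a narrow plate against forces in $\hh$, horizontal bars are optimal to leading order.

Some questions remain open. Outside the range of Theorem \ref{explicit} we have not identified the measure $\mu$. We do not know whether it can be chosen with finite support, nor whether $D^*$ always has just two components. We do not expect the threshold $1+\sqrt2$ to be sharp, since its proof uses only the monotonicity of the coefficients $m^2k_m$. For $\mathbb E_1$ we have not proved that \eqref{prob} has a solution at fixed width, and Theorem \ref{narrow} does not cover forces normalized in $L^p$. It would also be interesting to know whether $\pm\sgn y$ are the worst bounded forces for $\mathbb E_1$ when $D$ is symmetric with respect to the midline.

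\end{document}
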